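\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MoR}{\mathrm{MoR}}
\newcommand{\RoS}{\mathrm{RoS}}
\newcommand{\Pdeg}{P_{\mathrm{deg}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of the Error Bounds\\ for the Network Scale-Up Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Network Scale-Up Method (NSUM) measures a hidden group by asking a sample of people how many of their acquaintances belong to it. D\'iaz-Aranda et al.\ gave Chernoff-type error bounds for its two standard estimators in random networks with an arbitrary distribution of positive in-degrees, and deduced that a logarithmic sample suffices. Their argument passes through negative dependence for two families of random variables and a concentration theorem for such families. This paper proves the same bounds, with the same hypotheses and constants, without either step. Our tool is Maclaurin's inequality, in a form that has a one-paragraph proof. Applying it to the sample gives the bound for the Mean of Ratios. Applying it to the sample and then to a single neighborhood gives the bound for the Ratio of Sums. We also shorten the proof of the accompanying $\Omega(\sqrt n)$ lower bound for adversarial networks with $n$ nodes.
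\end{abstract}

\noindent\textbf{Keywords:} Network Scale-Up Method; Error Bounds; Maclaurin's Inequality; Sampling without Replacement

\section{Introduction}

Some groups, such as the victims of a disaster or the carriers of a stigmatized disease, cannot be counted by contacting their members. The Network Scale-Up Method (NSUM) of Bernard et al.~\cite{bernard} counts them through their acquaintances. Each respondent in a survey gives two numbers: how many people they know, and how many of these are in the group. The Mean of Ratios (MoR) estimator~\cite{killworthA} divides the second number by the first and averages over the respondents. The Ratio of Sums (RoS) estimator~\cite{killworthB} adds up the answers before dividing. Laga et al.~\cite{laga} survey these and other estimators.

Several works address the accuracy of NSUM. Chen et al.~\cite{chen} analyzed the bias of a scale-up estimator of the size of a network. Josephs et al.~\cite{josephs} obtained a sample size heuristic from a normal approximation. The work closest to ours is that of D\'iaz-Aranda et al.~\cite{source}, to whom the model and the main bounds below are due. They showed that every deterministic method can err by a factor of order $\sqrt n$ on some network with $n$ nodes. Their main result is that, in random networks, the probability that MoR or RoS errs by more than a fixed factor decays exponentially with the sample size.

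The difficulty in the latter result is that the answers are dependent, since respondents are drawn without replacement and never report on themselves. The proof in~\cite{source}, which is the only one we know of, has two parts. Six lemmas address the means and the \emph{negative cylinder dependence} of the individual ratios (for MoR) and of the individual neighbor indicators (for RoS). One of them invokes Hoeffding's comparison of sampling with and without replacement~\cite{hoeffding}. The Chernoff bound of Panconesi and Srinivasan~\cite{ps} is then extended to $[0,1]$-valued variables by comparing moments of every order.

\head{Our Contributions.} We show that both parts can be dispensed with.
\begin{itemize}
\item We prove the MoR and RoS bounds of~\cite[Thms.~2 and~3]{source} in a few lines each, and recover the sample size bound~\cite[Thm.~4]{source}. Each tail event says that a product over the sample is at least $1$. Maclaurin's inequality reduces the expectation of that product to one random respondent, whose neighborhood is a uniform subset of the whole population. The argument also avoids a faulty step in the original proof for RoS (see Section~\ref{sec:ros}).
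\item We give a short proof of the lower bound~\cite[Thm.~1]{source}. For directed networks it yields $\sqrt{n-1}$ in place of $\sqrt{(n-1)/2}$.
\item For Erd\H{o}s--R\'enyi networks, we obtain a bound for RoS with no auxiliary parameter, which implies~\cite[Thm.~6]{source}.
\end{itemize}
The tools are classical. Maclaurin's inequality dates from 1729 (see~\cite{benari}), and the form used here amounts to the exponential case of Hoeffding's comparison~\cite[Thm.~4]{hoeffding}. The independence of the answers given the sample is already exploited in~\cite{source}. What we add is the choice of the products to which these facts are applied.

\section{Model and Definitions}

We work in the model of~\cite{source} and keep most of its notation.

\head{Network model.} An \emph{instance} $I=(G,H)$ consists of a directed graph $G=(V,E)$ without loops, on $n\ge2$ vertices, and a nonempty \emph{hidden sub-population} $H\subseteq V$. The quantity to be estimated is the \emph{prevalence} $\rho=|H|/n$. We write $N_v$ for the set of in-neighbors of $v$, that is, the people whom $v$ knows.

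\head{Sampling.} The sample $S$ is a uniform $m$-element subset of $V$, independent of $G$, where $1\le m\le n$. For $v\in V$, let
\[
R_v=|N_v|,\qquad C_v=|N_v\cap H|.
\]
An estimation method sees the pairs $(R_v,C_v)$ with $v\in S$.

\head{NSUM estimators.} When all in-degrees are positive, put $Y_v=C_v/R_v$ and $R_S=\sum_{v\in S}R_v$. The two estimators are
\[
\hat\rho_{\MoR}=\frac1m\sum_{v\in S}Y_v,
\qquad
\hat\rho_{\RoS}=\frac1{R_S}\sum_{v\in S}C_v .
\]

\head{Errors.} If a method $\M$ returns $\hat\rho_\M\ge0$, its \emph{error} is
\[
\Err_\M=\max\left(\frac{\hat\rho_\M}{\rho},\frac{\rho}{\hat\rho_\M}\right),
\]
with $\Err_\M=\infty$ when $\hat\rho_\M=0$.

\head{Lower bound for adversarial instances.} Without an assumption on the network, even the sample $S=V$ does not guarantee a small error. As in~\cite{source}, we exhibit two hidden sets that produce the same answers. The second network below is theirs with its clique edges deleted.

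\begin{theorem}\label{thm:lower}
Let $\M$ be a deterministic method whose input is $(R_v,C_v)_{v\in V}$. For every $n\ge2$, some instance with $n$ vertices has $\Err_\M\ge\sqrt{n-1}$. For odd $n$, some instance in which all edges are bidirectional has $\Err_\M\ge\sqrt{(n-1)/2}$.
\end{theorem}

\begin{proof}
Suppose that two instances with prevalences $1/n$ and $k/n$ produce the same answers. They receive the same estimate $\hat\rho$, which we may assume positive. The product of the two errors is at least $\frac{\hat\rho}{1/n}\cdot\frac{k/n}{\hat\rho}=k$, so one of them is at least $\sqrt k$.

For the first claim, fix vertices $s\ne t$, and let $N_s=\{t\}$ and $N_v=\{s\}$ for $v\ne s$. Under both $H=\{s\}$ and $H=V\setminus\{t\}$, vertex $s$ answers $(1,0)$ and all others answer $(1,1)$. Here $k=n-1$.

For the second, attach $k=(n-1)/2$ bidirectional paths of two edges each to a center $s$. Let $H$ be either $\{s\}$ or the set of the $k$ far endpoints. In both cases $C_v=1$ at the midpoints of the paths and $C_v=0$ elsewhere.
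\end{proof}

\head{Random networks.} From now on, $V$, $H$ and a degree distribution $\Pdeg$ are fixed. In a \emph{random network} the sets $N_v$, $v\in V$, are independent. The size $R_v$ has distribution $\Pdeg$, and given its size, $N_v$ is a uniform subset of $V\setminus\{v\}$. Probabilities are taken over both $G$ and $S$.

\section{Upper Bounds for MoR and RoS in Random Networks}\label{sec:main}

The only restriction on $\Pdeg$ is the one imposed in~\cite{source}.

\begin{assumption}
The distribution $\Pdeg$ is supported on $\{1,\dots,n-1\}$.
\end{assumption}

Throughout, $u$ denotes a uniform vertex of $V$, independent of everything else. The first lemma is Maclaurin's inequality in probabilistic form. Its proof is the single paragraph of Appendix~\ref{app:mac}.

\begin{lemma}\label{lem:mac}
Let $Z_v$, $v\in V$, be independent nonnegative random variables with finite means (constants are allowed). Let $T$ be a uniform $k$-element subset of $V$, independent of them, where $1\le k\le n$. Then
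\[
\E\Big[\prod_{v\in T}Z_v\Big]\le\big(\E[Z_u]\big)^k .
\]
\end{lemma}

The second lemma says that the ban on self-reporting has no effect on a single random respondent.

\begin{lemma}\label{lem:unif}
The degree $R_u$ has distribution $\Pdeg$. Given $R_u=r$, the set $N_u$ is a uniform $r$-element subset of $V$. In particular, $\E[Y_u]=\rho$.
\end{lemma}

\begin{proof}
Every $R_v$ has distribution $\Pdeg$. The distribution of $N_u$ is invariant under permutations of $V$, so sets of equal size are equally likely. The expected fraction of a uniform $r$-element subset that lies in $H$ is $\rho$.
\end{proof}

Let $J(x)=x\ln x-x+1$ for $x>0$. Since $J(1)=0$ and $J'(x)=\ln x$, we have $J(x)>0$ for $x\ne1$. The bounds of~\cite{source} are stated in terms of the function
\[
F(\beta,y)=\left(\frac{e^{\beta-1}}{\beta^{\beta}}\right)^{y}
+\left(\frac{e^{1/\beta-1}}{\beta^{-1/\beta}}\right)^{y}
=e^{-yJ(\beta)}+e^{-yJ(1/\beta)} .
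\]
Put $q_x=e^{-\rho J(x)}\le1$, so that $F(\beta,k\rho)=q_\beta^k+q_{1/\beta}^k$. From $1+t\le e^t$ we get
\begin{equation}\label{eq:q}
x^{-x\rho}\big(1+\rho(x-1)\big)\le q_x .
\end{equation}

Both proofs start from Markov's inequality. For any $\beta>1$ and any positive random variable $W$,
\begin{equation}\label{eq:markov}
\Pr[\Err_\M>\beta]\le\sum_{x\in\{\beta,1/\beta\}}\E\Big[x^{W(\hat\rho_\M-x\rho)}\Big].
\end{equation}
Indeed, if $\hat\rho_\M>\beta\rho$, then the power with $x=\beta$ exceeds $1$, and if $\hat\rho_\M<\rho/\beta$, then the power with $x=1/\beta$ does.

\subsection{Upper Bound for the MoR Estimator}

\begin{theorem}[{\cite[Thm.~2]{source}}]\label{thm:mor}
In a random network with a uniform sample of size $m$, for every $\beta>1$,
\[
\Pr[\Err_{\MoR}>\beta]\le F(\beta,m\rho).
\]
\end{theorem}

\begin{proof}
Let $x>0$. By convexity, $x^y\le1+y(x-1)$ for $y\in[0,1]$, so Lemma~\ref{lem:unif} gives $\E[x^{Y_u}]\le1+\rho(x-1)$. The variables $Z_v=x^{Y_v-x\rho}$, $v\in V$, are independent, because $Z_v$ is a function of $N_v$. By Lemma~\ref{lem:mac} and~\eqref{eq:q},
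\[
\E\Big[x^{m(\hat\rho_{\MoR}-x\rho)}\Big]
=\E\Big[\prod_{v\in S}Z_v\Big]
\le\big(\E[Z_u]\big)^m\le q_x^m .
\]
Now apply~\eqref{eq:markov} with $W=m$.
\end{proof}

\subsection{Upper Bound for the RoS Estimator}\label{sec:ros}

The denominator of RoS is random, but there is no need to condition on it. Taking $W=R_S$ clears it and again leaves a product over the sample.

\begin{theorem}[{\cite[Thm.~3]{source}}]\label{thm:ros}
In a random network with a uniform sample of size $m$, for every $\beta>1$,
\[
\Pr[\Err_{\RoS}>\beta]\le\sum_R F(\beta,R\rho)\Pr[R_S=R].
\]
\end{theorem}

\begin{proof}
Let $x>0$ and $Z_v=x^{C_v-x\rho R_v}$. Give weight $x$ to each vertex of $H$ and weight $1$ to every other vertex. The average weight is $1+\rho(x-1)$, and $x^{C_u}$ is the product of the weights over $N_u$. Given $R_u=r$, this set is uniform by Lemma~\ref{lem:unif}. Hence Lemma~\ref{lem:mac}, applied to the weights, and~\eqref{eq:q} give
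\[
\E[Z_u\mid R_u=r]\le x^{-x\rho r}\big(1+\rho(x-1)\big)^r\le q_x^r .
\]
Applying Lemma~\ref{lem:mac} again, now to the independent variables $Z_v$, we get
\[
\E\Big[x^{R_S(\hat\rho_{\RoS}-x\rho)}\Big]
=\E\Big[\prod_{v\in S}Z_v\Big]
\le\big(\E[Z_u]\big)^m
\le\big(\E[q_x^{R_u}]\big)^m
=\E\big[q_x^{R_S}\big].
\]
The last equality holds because, given $S$, the sampled degrees are $m$ independent draws from $\Pdeg$. By~\eqref{eq:markov} with $W=R_S$, the error probability is at most $\E[q_\beta^{R_S}+q_{1/\beta}^{R_S}]=\E[F(\beta,R_S\rho)]$.
\end{proof}

Since $R_S\ge m$ and $q_x\le1$, the bound for MoR holds for RoS as well.

\begin{corollary}[{\cite[Cor.~1]{source}}]\label{cor:ros}
Under the same hypotheses, $\Pr[\Err_{\RoS}>\beta]\le F(\beta,m\rho)$.
\end{corollary}

Averaging over the respondent is essential here. The negative correlation argument in~\cite[Appendix~C]{source} asserts that, conditionally on $v\notin H$, the probability that $r$ specified neighbors of $v$ are all hidden is at most $\rho^r$. For $r=1$ this probability is $|H|/(n-1)>\rho$, so that step fails. The proof above shows that the theorem is nevertheless correct as stated.

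\subsection{Sample Size}

For fixed prevalence and accuracy, $O(\log n)$ respondents are enough.

\begin{theorem}[{\cite[Thm.~4]{source}}]\label{thm:size}
Let $\alpha>0$ and $\beta>1$. In a random network with a uniform sample of size
\[
m\ge\frac{\ln2+\alpha\ln n}{\rho\left(1-\frac1\beta(\ln\beta+1)\right)},
\]
each $\M\in\{\MoR,\RoS\}$ satisfies $\Pr[\Err_\M>\beta]\le n^{-\alpha}$.
\end{theorem}

\begin{proof}
The denominator is $\rho J(1/\beta)$. The difference $J(\beta)-J(1/\beta)$ vanishes at $\beta=1$ and has derivative $(1-\beta^{-2})\ln\beta\ge0$. Hence $F(\beta,m\rho)\le2e^{-m\rho J(1/\beta)}\le n^{-\alpha}$, and Theorem~\ref{thm:mor} and Corollary~\ref{cor:ros} apply.
\end{proof}

\section{Upper Bounds for Erd\H{o}s--R\'enyi and Scale-Free Networks}

Theorem~\ref{thm:mor} does not involve $\Pdeg$, so only the bound for RoS needs to be specialized. In terms of the generating function $\varphi(z)=\sum_r\Pdeg(r)z^r$, Theorem~\ref{thm:ros} reads
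\begin{equation}\label{eq:pgf}
\Pr[\Err_{\RoS}>\beta]\le\varphi(q_\beta)^m+\varphi(q_{1/\beta})^m .
\end{equation}

\subsection{Erd\H{o}s--R\'enyi Network}

Following~\cite{source}, we take $\Pdeg$ to be the $\mathrm{Binomial}(n-1,p)$ distribution conditioned to be positive, where $0<p\le1$.

\begin{theorem}\label{thm:er}
In this network, with $\mu=mp(n-1)$, for every $\beta>1$,
\[
\Pr[\Err_{\RoS}>\beta]\le e^{-\mu(1-q_\beta)}+e^{-\mu(1-q_{1/\beta})}.
\]
\end{theorem}

\begin{proof}
For $0<z\le1$, the power $z^r$ is largest at $r=0$, so conditioning on $r\geq1$ cannot increase its mean. Thus $\varphi(z)\le(1-p+pz)^{n-1}\le e^{-p(n-1)(1-z)}$. Substitute this in~\eqref{eq:pgf}.
\end{proof}

The corresponding bound in~\cite[Thm.~6]{source} has a free parameter $\delta\in(0,1)$. Appendix~\ref{app:er} shows that Theorem~\ref{thm:er} implies it for every $\delta$.

\subsection{Scale-Free Network}

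When $\Pdeg(r)$ is proportional to $r^{-\gamma}$, inequality~\eqref{eq:pgf} holds with
\[
\varphi(z)=\sum_{r=1}^{n-1}r^{-\gamma}z^r\Big/\sum_{r=1}^{n-1}r^{-\gamma},
\]
for every exponent $\gamma$. This is an exact evaluation of the bound in Theorem~\ref{thm:ros}. The specialization in~\cite[Thm.~7]{source} is instead stated with an approximation to the mean degree, and we do not derive that version.

\section{Conclusions and Future Work}

The general error bounds of D\'iaz-Aranda et al.\ follow from the inequalities of Markov and Maclaurin, together with the uniformity of a random respondent's neighborhood. The proof uses two features of the network: the neighborhoods are independent, and their distribution is symmetric in the vertices. Undirected random graphs lack the first feature, and stochastic block models with fixed blocks lack the second. It would be useful to have equally short arguments for those models.

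\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:mac}}\label{app:mac}

We claim no novelty for this induction. The link between the inequalities of Maclaurin and Bernoulli is the subject of~\cite{benari}, and Ai et al.~\cite{ai} use an induction of the same kind for a more general product inequality.

\begin{proof}
Let $a_v=\E[Z_v]$, and let $a=\E[Z_u]$ be the average of these numbers. By independence, the claim is $\E[\prod_{v\in T}a_v]\le a^k$. We use induction on $n$. For $k=1$ there is equality, which covers $n=1$. For $k\ge2$, fix $w\in V$ and let $b$ be the average of the $a_v$ with $v\ne w$, so that $a-b=(a_w-b)/n$. The set $T$ contains $w$ with probability $k/n$. Whether or not it does, $T\setminus\{w\}$ is a uniform subset of $V\setminus\{w\}$ of its size. The induction hypothesis therefore gives
\[
\E\Big[\prod_{v\in T}a_v\Big]
\le\Big(1-\frac kn\Big)b^k+\frac kn\,a_wb^{k-1}
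=b^k+kb^{k-1}(a-b)\le a^k ,
\]
where the term with coefficient $1-k/n$ is absent if $k=n$. The last step holds because the convex function $t\mapsto t^k$ on $[0,\infty)$ lies above its tangent at $b$.
\end{proof}

\section{Comparison of the Erd\H{o}s--R\'enyi Bounds}\label{app:er}

This appendix is not used in Section~\ref{sec:main}. We check that, for every $\delta\in(0,1)$, the bound in Theorem~\ref{thm:er} is at most
\[
\left(\frac{e^{-\delta}}{(1-\delta)^{1-\delta}}\right)^{\mu}+F\big(\beta,(1-\delta)\mu\rho\big),
\]
which is the bound of~\cite[Thm.~6]{source}. Let $y=1-\delta$, $s_1=\rho J(1/\beta)$ and $s_2=\rho J(\beta)$, so that $0<s_1\le\min(1,s_2)$. With
\[
A=e^{-\mu J(y)},\qquad B_i=e^{-\mu s_iy},\qquad D_i=e^{-\mu(1-e^{-s_i})},
\]
the claim is $D_1+D_2\le A+B_1+B_2$.

We have $1-e^{-s}=J(e^{-s})+se^{-s}$, and $J$ is nonnegative and decreasing on $(0,1]$. Hence $D_i\le B_i$ if $y\le e^{-s_i}$, and $D_i\le A$ otherwise. This proves the claim when $y\le e^{-s_1}$. When $y>e^{-s_1}$, the function $t\mapsto J(t)+s_1t$ is increasing on $[y,1]$, so
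\[
J(y)+s_1y\le s_1\le2s_1-s_1^2\le2(1-e^{-s_1}).
\]
Therefore $A+B_1\ge2\sqrt{AB_1}\ge2D_1\ge D_1+D_2$.

\end{document}
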